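\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tamer}{\texttt{TAMER}}

\title{Minimax segmentation of watermarked text, images and video:\\ the price of irregular epidemic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locating watermarked content is an epidemic change-point problem with an irregular signal: inside the watermarked region the mean score is at least $d$, and is otherwise arbitrary. We determine the minimax number of mislabelled tokens, up to constants, on lattices of every dimension. The region may have any shape and any number of patches, subject only to a bound $P$ on its perimeter. Tokens may be generated adaptively, and an editor may overwrite $m$ scores. A linear-time algorithm, \tamer, attains the rate without knowing $P$ or $m$. Irregularity turns out to be free for text and costly in every higher dimension. For video, it raises the leading dependence on $d$ from $d^{-2/3}$ to $d^{-1}$. For images, it brings in an iterated logarithm, whose constant we find: in the critical regime, the minimax error among $n$ tokens is asymptotically the smaller of $n/2$ and $\{\frac14P\sqrt{2\log\log(1/d)}+2m\}/d$. In the same regime, an unedited watermark of constant strength $d$ can be located with $o(n)$ errors.
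\end{abstract}

\section{Introduction}

A watermark couples the output of a generative model to a secret key, so that the key holder can recognize that output later \citep{aaronson,kirchenbauer}. The verifier reduces each token to a pivot statistic, whose law is known on human content and whose mean is raised on generated content \citep{lipivot}. Since real documents mix the two sources, the verifier must also say where the watermark lies \citep{liseg}. This question arises for images too \citep{sander}, whose generators can be watermarked token by token \citep{jovanovic}.

\citet{wiser} recognized watermark segmentation as an epidemic change-point problem whose signal is \emph{irregular} in the sense of \citet{kley}. The strength of the watermark follows the unknown next-token distributions (NTPs), so only a lower bound $d$ on the mean shift is available. Their algorithm \texttt{WISER} runs in linear time and is consistent for a bounded number of long, well-separated segments of text, with $d$ bounded away from zero. They leave two problems open: a theory under human edits, and the extension to audio, images and video.

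Later work treats neighbouring questions. \citet{lichange} give minimax bounds for change-points in a sequence of detector scores. \citet{blanchet} find phase transitions for rules that examine one token at a time. On lattices, \citet{splade} locate well-separated rectangles in linear time, under stationary noise and a constant shift on each rectangle. None of these results says what the irregularity itself costs. One might expect it to cost nothing, because a stronger watermark is easier to detect. We show that, at the level of rates, this is true in dimension one and false in every other dimension. Our contributions are as follows.

Firstly, in \S\ref{se:block}--\ref{se:tamer} we propose \tamer\ (\textbf{T}runcated \textbf{A}ggregation for \textbf{M}ultiscale \textbf{E}pidemic \textbf{R}egions). It sums scores up a dyadic tree and clips each partial sum at a level proportional to the \emph{surface} of its cube. It takes $O(n)$ time and has a finite-sample guarantee under edits, with no condition on the number, shape, size or spacing of the patches.

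Secondly, in \S\ref{se:rate} we prove a matching lower bound for all values of the parameters. For $n$ tokens in dimension $D$, perimeter $P$ and $m$ edits, the minimax number of errors has order
\[
P\Big(\frac{\log(e+nd^{2/D}/P)}{d^2}\Big)^{1/D}+\frac{\kappa P+m}{d},
\qquad
\kappa=\begin{cases}\sqrt{\log\log(e^e/d)},&D=2,\\ 1,&D\ne2,\end{cases}
\]
until it reaches the largest possible volume of the region. The first term is the rate for a constant signal. The second is the price of irregularity and editing.

Finally, in \S\ref{se:exact} we find the exact asymptotic risk for images. The lower bound scatters small watermarked squares of many sizes over a human region, in such a way that the whole region appears weakly watermarked. A refinement of \tamer\ matches this construction, including the constant.

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$, $\Lambda=[N]^D$ and $n=N^D$, where $N$ is a power of two. Dyadic cubes arise by repeatedly halving $\Lambda$ in every coordinate. For $A\subset\mathbb Z^D$, $\Per(A)$ counts the nearest-neighbour edges of $\mathbb Z^D$ with exactly one end in $A$, and $\Per_Q(A)$ counts those among them with both ends in $Q$. A \emph{sign} is a $\{-1,1\}$-valued variable, and $\IP_u$ is the law of i.i.d.\ signs with mean $u$. The symmetric difference is $\Delta$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $D$.

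\section{Watermarked regions on a lattice: the epidemic model}\label{se:model}

Text and audio correspond to $D=1$, images to $D=2$, and video to $D=3$. Let $A\subset\Lambda$ be the unknown watermarked set. In a text with $K$ segments $\Per(A)=2K$, so the perimeter extends the number of change-points to all dimensions.

\subsection{Scores, elevated alternatives and edits}
Each token $t$ carries a score $X_t\in[-1,1]$, a bounded function of its pivot, centred under the null. The next assumption is the lattice form of the elevated alternatives hypothesis of \citet{wiser}.

\begin{assumption}\label{ass}
There are a filtration $(\mathcal F_j)_{j=0}^n$ and a random enumeration $\pi_1,\dots,\pi_n$ of $\Lambda$ such that $\pi_j$ is $\mathcal F_{j-1}$-measurable, $X_{\pi_j}$ is $\mathcal F_j$-measurable, and $\mu_j=\E[X_{\pi_j}\mid\mathcal F_{j-1}]$ satisfies
\[
\mu_j=0\ \text{ if }\pi_j\notin A,\qquad \mu_j\ge d\ \text{ if }\pi_j\in A .
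\]
\end{assumption}

Thus both the NTPs and the order of generation may depend on the past. Afterwards an editor, who may know everything except the verifier's private coins, overwrites at most $m$ scores with values in $[-1,1]$. An \emph{instance} consists of a set $A$, a process satisfying Assumption~\ref{ass}, and an editor. For $P\ge2D$, $0<d\le1/2$ and an integer $m\ge0$, define
\[
\Risk=\Risk_D(n,P,d,m)=\inf_{\hat A}\ \sup\ \E|\hat A\Delta A| .
\]
The infimum is over possibly randomized functions of the edited scores. The supremum is over instances with $\Per(A)\le P$ and at most $m$ edits.

\begin{example}[Gumbel watermark]
Under the NTP $(p_w)$, the Gumbel pivot $Y$ has distribution function $\sum_wp_wy^{1/p_w}$ \citep{lipivot}, hence mean $\sum_wp_w/(1+p_w)$. If $\max_wp_w\le1-\delta$ on $A$, then $X=2Y-1$ satisfies Assumption~\ref{ass} with $d=\delta/2$.
\end{example}

\begin{example}[Maximal coupling watermark, cf.\ \citealp{xie}]
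Let the token $\omega$ be a sign and the key $\zeta$ a fair sign. Suppose the NTP gives probability $\theta/2\le1/2$ to the lighter token. If $\zeta$ is the lighter token, output it with probability $\theta$, using a private coin. In all other cases output the heavier token. This preserves the NTP, and $X=\omega\zeta$ is a sign with mean $\theta$. If the heavier token and the human tokens are drawn uniformly at each site, then by symmetry the keys are independent of the scores. Our lower bounds use only signs. For this scheme they therefore bind even a verifier who sees all tokens and keys.
\end{example}

\subsection{Relation to set estimation and robust statistics}
Minimax recovery of sets with smooth boundaries is classical \citep{kt,mt}. For piecewise constant means, \citet{fanguan} and \citet{yu} obtain denoising and localization bounds in terms of cut size. For independent signs, Assumption~\ref{ass} is a one-sided version of the bounded noise condition of \citet{massart}. \citet{moitra} showed, for community detection, that apparently helpful changes to the data can move a statistical threshold.

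Several of our tools have a history. Clipping against contamination goes back to \citet{huber}; see \citet{carpentier} for one-sided contamination of single observations. The balance between surface and noise in dimension two is that of \citet{imry}. We also use a dyadic form of the boxing inequality \citep{gustin}, the selection method of \citet{lepski}, and randomly shifted grids as in \citet{arora}. To our knowledge, the rates for $D\ge2$ under irregular signals, the exact constant, and the multiscale lower bound are new.

\section{Labelling a single block}\label{se:block}

The first stage of \texttt{WISER} thresholds block sums. In an image, a block must have side $R\gtrsim1/d$ for a shift $d$ to be visible. Its sum can then be imitated by a square of side $\sqrt d\,R$ with mean one. This causes $R^2$ errors and uses perimeter $4\sqrt d\,R$, so block sums lose at least order $d^{-3/2}$ tokens per unit of perimeter. We need a statistic on which a set has influence bounded by its perimeter, and which is still as sensitive as the sum.

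Let $b$ be the smallest power of two such that
\begin{equation}\label{eq:b}
db\ge8,\qquad \sum_{\ell\in\{2,4,\dots,b\}}\exp\big(-d^2b^2\ell^{D-2}/8\big)\le\frac14 .
\end{equation}
Direct substitution gives $b<32/d^2$ for $D=1$, and $b<16\kappa/d$ for $D\ge2$. For an array $x$, put $T_{\{t\}}(x)=x_t$. For a dyadic cube $Q$ of side $\ell\ge2$, let $T_Q^\circ$ be the sum of $T_{Q'}$ over its $2^D$ children, and set
\begin{equation}\label{eq:T}
T_Q=\begin{cases}\max\{-w_\ell,\min(T_Q^\circ,w_\ell)\},&\ell\le b,\\ T_Q^\circ,&\ell>b,\end{cases}
\qquad w_\ell=db\,\ell^{D-1}.
\end{equation}

\begin{proposition}\label{prop:block}
Let $Q$ be a dyadic cube of side $R\ge b$, and put $q_R=\exp(-d^2R^D/512)$. The function $T_Q$ is odd and nondecreasing, and has the following properties.
\begin{enumerate}
\item[(i)] If $S,E\subset Q$, $|S|\le|Q|/2$, and two arrays of signs $x,y$ agree outside $S\cup E$, then
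\[|T_Q(x)-T_Q(y)|\le2^{D+3}dR\Per_Q(S)+2|E|.\]
\item[(ii)] $\IP_{d/4}(T_Q\le d|Q|/16)\le q_R$.
\end{enumerate}
\end{proposition}

The dimension enters through \eqref{eq:b}. The clipping level is $db\,\ell^{D/2-1}$ standard deviations of the noise. For $D\ge3$ this grows with $\ell$, and a constant $db$ suffices. For $D=2$ it is the same at all $\log_2b$ scales. A token escapes clipping at all of them once $db$ is a large multiple of $\sqrt{\log\log b}$.

\section{\tamer: segmenting arbitrarily many patches}\label{se:tamer}

The algorithm takes the scores and $d$ as its only inputs. If $b>N$ it returns the empty set. Otherwise it has four stages.

\begin{itemize}
\item \textbf{Rounding stage.} Draw independent signs $\sigma_t$ with means $(X_t-d/2)/2$. This lets us compare the dependent scores with i.i.d.\ signs (Lemma~\ref{lem:couple}).
\item \textbf{Clipping stage.} Compute every $T_Q(\sigma)$ in one pass up the tree.
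\item \textbf{Labelling stage.} For $R\in\{b,2b,4b,\dots,N\}$, let $\hat A_R$ be the union of the dyadic cubes $Q$ of side $R$ with $T_Q(\sigma)>0$.
\item \textbf{Selection stage.} Let $\hat R$ be the smallest such $R<N$ with $|\hat A_R\Delta\hat A_{2R}|>12nq_R$, or $N$ if there is none. Return $\hat A=\hat A_{\hat R}$.
\end{itemize}

The tree has fewer than $2n$ nodes, and the comparison at side $R$ costs $O(n/R^D)$. The running time is therefore $O(n)$. To state the guarantee, recall $\kappa$ from the introduction and put
\[
L=\log(e+nd^{2/D}/P),\qquad r_0=(L/d^2)^{1/D},\qquad r=r_0+\kappa/d .
\]

\begin{theorem}\label{thm:upper}
Grant Assumption~\ref{ass}, with $\Per(A)\le P$ and at most $m$ edits. Then \tamer\ satisfies
\[
\E|\hat A\Delta A|\le C\,(Pr+r^D+m/d).
\]
\end{theorem}

\begin{remark}
By the Loomis--Whitney inequality, $|A|\le V:=\min\{n,P^{D/(D-1)}\}$, where $V=n$ for $D=1$. So the empty set makes at most $V$ errors. Whenever $Pr\le V$ we have $r^{D-1}\le P$, and the term $r^D$ can be dropped.
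\label{rem:V}
\end{remark}

\section{The price of irregularity}

\subsection{The minimax rate in every dimension}\label{se:rate}

\begin{theorem}\label{thm:rate}
For all $D\ge1$, $n$, $P\ge2D$, $0<d\le1/2$ and $m\ge0$,
\[
\Risk_D(n,P,d,m)\asymp\min\Big\{V,\ Pr_0+\frac{\kappa P+m}{d}\Big\}.
\]
The lower bound already holds when the unedited scores are independent signs with deterministic means.
\end{theorem}

Dependence between tokens therefore does not change the rate. To isolate the effect of irregularity, we record the rate for a constant signal, which follows from standard arguments.

\begin{proposition}\label{prop:regular}
If $m=0$ and Assumption~\ref{ass} is strengthened to $\mu_j=d$ on $A$, then the minimax risk has order $\min\{V,Pr_0\}$.
\end{proposition}

Suppose, for example, that $m=0$ and $P\asymp N^{D-1}$, as for a few large patches. The two results show that $o(n)$ errors are achievable exactly under the following conditions.
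\begin{center}
\begin{tabular}{lll}
\toprule
 & Constant signal & Irregular signal\\
\midrule
Text, audio ($D=1$) & $d\gg N^{-1/2}$ & $d\gg N^{-1/2}$\\
Images ($D=2$) & $d\gg N^{-1}$ & $d\gg N^{-1}\sqrt{\log\log N}$\\
Video and beyond ($D\ge3$) & $d\gg N^{-D/2}$ & $d\gg N^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The exact risk for images}\label{se:exact}

From here on, $\lambda=\log\log(1/d)$.

\begin{theorem}\label{thm:exact}
Let $D=2$. Suppose that $d\to0$, $P/N\to\infty$, and
\[
\frac{P\sqrt{2\lambda}}{4nd}\to\rho_1\in(0,\infty),\qquad \frac{2m}{nd}\to\rho_2\in[0,\infty).
\]
Then
\[
\frac{\Risk_2(n,P,d,m)}{n}\to\min\Big\{\frac12,\ \rho_1+\rho_2\Big\}.
\]
The algorithm of Appendix~\ref{se:algo} has risk at most $(\rho_1+\rho_2+o(1))n$. It uses neither $P$ nor $m$, and takes expected time $O(n)$.
\end{theorem}

In this regime $Pr_0/n=O(\sqrt{\log\lambda/\lambda})$, so an unedited constant signal can be located almost perfectly. Yet for $\rho_1\ge1/2$, merely allowing the watermark to be \emph{stronger} leaves no method that beats a coin toss asymptotically in the worst case.

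\begin{remark}[Source of the constant]
A square of side $\ell$ whose sum is raised by $\tau$ standard deviations adds $\tau/4$ to the total score per unit of perimeter. When $\tau$ is large, squares of a single size are easy to notice. Now spread them over $J\asymp\log(1/d)$ sizes. Their contributions to the mean add up, while all their other effects are nearly orthogonal. The mixture looks like a uniform shift as long as $e^{\tau^2/2}$ is well below $J$, which permits $\tau\approx\sqrt{2\lambda}$. Proposition~\ref{prop:camo} makes this precise.
\end{remark}

\begin{remark}[Role of dependence]
The sharp lower bound uses conditional means that react to earlier scores, as Assumption~\ref{ass} allows. For independent scores, our proof gives the lower bound with $\rho_1/\sqrt2$ in place of $\rho_1$. We do not determine the exact constant for that submodel.
\end{remark}

\section{Conclusion}
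We have found the minimax rate of watermark segmentation under elevated alternatives and edits in every dimension, a linear-time algorithm that attains it, and the exact constant for images. The results concern bounded scores and a known lower bound $d$. They are worst-case over watermarking schemes, so a particular scheme may allow more. Extra structure may also help: for long, well-separated text segments, \citet{wiser} avoid the factor $L$ and recover the number of segments. The constants in \tamer\ were chosen to keep the proofs short, and we have not studied it numerically.

\begin{thebibliography}{99}\small
\bibitem[Aaronson(2023)]{aaronson} Aaronson, S. (2023). Watermarking of large language models. Talk at the Simons Institute.
\bibitem[Arora(1998)]{arora} Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45.
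\bibitem[Blanchet et al.(2026)]{blanchet} Blanchet, J. H., T. T. Cai, X. Li, H. Liu, Q. Long and W. J. Su (2026). Optimal watermark localization in mixed-source large language model texts. arXiv:2608.14906.
\bibitem[Bonnerjee et al.(2026)]{splade} Bonnerjee, S., S. Karmakar and G. Michailidis (2026). Fast localization of anomalous patches in spatial data under dependence. arXiv:2603.27546.
\bibitem[Bonnerjee et al.(2025)]{wiser} Bonnerjee, S., S. Roy and S. Karmakar (2025). Fast segmentation of watermarked texts from large language models through an epidemic change-point framework. arXiv:2509.21160.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Carpentier et al.(2021)]{carpentier} Carpentier, A., S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.
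\bibitem[Fan and Guan(2018)]{fanguan} Fan, Z. and L. Guan (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.} 46.
\bibitem[Gustin(1960)]{gustin} Gustin, W. (1960). Boxing inequalities. \emph{J. Math. Mech.} 9.
\bibitem[Huber(1965)]{huber} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36.
\bibitem[Imry and Ma(1975)]{imry} Imry, Y. and S.-K. Ma (1975). Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35.
\bibitem[Jovanovi\'c et al.(2025)]{jovanovic} Jovanovi\'c, N., I. Labiad, T. Sou\v cek, M. Vechev and P. Fernandez (2025). Watermarking autoregressive image generation. \emph{NeurIPS}.
\bibitem[Kirchenbauer et al.(2023)]{kirchenbauer} Kirchenbauer, J., J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein (2023). A watermark for large language models. \emph{ICML}.
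\bibitem[Kley et al.(2024)]{kley} Kley, T., Y. P. Liu, H. Cao and W. B. Wu (2024). Change point analysis with irregular signals. arXiv:2409.08863.
\bibitem[Korostelev and Tsybakov(1993)]{kt} Korostelev, A. P. and A. B. Tsybakov (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\bibitem[Lepski(1990)]{lepski} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\bibitem[Li et al.(2026)]{lichange} Li, M., J. Zhu, J. Li and C. Shi (2026). Segmenting human-LLM co-authored text via change point detection. arXiv:2605.03723.
\bibitem[Li et al.(2024)]{liseg} Li, X., G. Li and X. Zhang (2024). Segmenting watermarked texts from language models. \emph{NeurIPS}.
\bibitem[Li et al.(2025)]{lipivot} Li, X., F. Ruan, H. Wang, Q. Long and W. J. Su (2025). A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. \emph{Ann. Statist.} 53.
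\bibitem[Mammen and Tsybakov(1995)]{mt} Mammen, E. and A. B. Tsybakov (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23.
\bibitem[Massart and N\'ed\'elec(2006)]{massart} Massart, P. and \'E. N\'ed\'elec (2006). Risk bounds for statistical learning. \emph{Ann. Statist.} 34.
\bibitem[Moitra et al.(2016)]{moitra} Moitra, A., W. Perry and A. S. Wein (2016). How robust are reconstruction thresholds for community detection? \emph{STOC}.
\bibitem[Sander et al.(2025)]{sander} Sander, T., P. Fernandez, A. Durmus, T. Furon and M. Douze (2025). Watermark anything with localized messages. \emph{ICLR}.
\bibitem[Xie et al.(2025)]{xie} Xie, Y., X. Li, T. Mallick, W. J. Su and R. Zhang (2025). Debiasing watermarks for large language models via maximal coupling. \emph{J. Amer. Statist. Assoc.}
\bibitem[Yu et al.(2021)]{yu} Yu, Y., O. H. Madrid Padilla and A. Rinaldo (2021). Optimal partition recovery in general graphs. arXiv:2110.10989.
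\end{thebibliography}

\appendix

\section{The refined algorithm for images}\label{se:algo}

To reach the sharp constant, the tree must fit squares of every position and size. Let $d$ be small, and put
\[
k=\lceil\tfrac14\log_2\lambda\rceil,\qquad \tau=\sqrt{2\lambda}+2^{k+2},\qquad R=\text{the smallest power of two}\ge2^k/d .
\]
\begin{enumerate}
\item Shift the dyadic grids of $\mathbb Z^2$ by a common uniform element of $[R]^2$. Independently, draw $j_0$ uniformly from $[k]$. \emph{Retain} the sides $1$ and $R$, and each side $2^j\in(1,R)$ with $j\equiv j_0 \pmod k$. A \emph{cell} is a grid square of retained side. Its \emph{children} are the cells of the next smaller retained side inside it; there are at most $4^k$ of them. A \emph{top cell} is a cell of side $R$ that meets $\Lambda$.
\item Put $X_t=0$ outside $\Lambda$. Draw independent signs $\sigma_t$ with means $X_t$ on the top cells.
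\item Put $\tilde T_{\{t\}}=\sigma_t$. If the children of a cell $Q$ have side $s$ and values $y=(y_i)$, put $\tilde T_Q=\psi_s(y)$, where
\[
\psi_s(y)=\phi_s(y)-\phi_s(-y),\qquad
\phi_s(y)=\min_H\Big\{\sum_{i\notin H}(y_i)_++\tau s\sqrt{|H|}\Big\},
\]
and $H$ ranges over all sets of children.
\item For each top cell $Q$, include $Q\cap\Lambda$ in $\hat A$ with probability $\hat p_Q=\min\{1,(\tilde T_Q)_+/(d|Q|)\}$.
\end{enumerate}
The minimum in $\phi_s$ is found by counting at the lowest level and by sorting above it. The sorts involve $O(n4^{-j_0})$ entries, at cost $O(k)$ each. As $\E4^{-j_0}\le1/k$, the expected time is $O(n)$ when $R\le N$.

\section{Proofs of the theoretical results}

The auxiliary results used below are stated and proved in \S\ref{se:add}. Given i.i.d.\ uniform variables $U_t$ on $[0,1]$, let $Z_t^u=1$ if $U_t\le(1+u)/2$, and $Z_t^u=-1$ otherwise. Then $Z^u\sim\IP_u$, and $Z^u$ increases with $u$.

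Call $f:[-1,1]^I\to\mathbb R$ \emph{tame} if it is odd, nondecreasing, and $1$-Lipschitz for the $\ell^1$ norm. For tame $f$, $0\le u<1$ and $x>0$,
\begin{gather}
0\le\E f(Z^u)\le u|I|,\quad \Var f(Z^u)\le|I|,\quad
\IP\big(\pm\{f(Z^u)-\E f(Z^u)\}\ge x\big)\le e^{-x^2/(2|I|)},\label{eq:tame}\\
\frac{\mathrm d}{\mathrm du}\E f(Z^u)\ge\sum_{t\in I}\IP(\text{flipping $Z^u_t$ changes $f$ by exactly $2$ in absolute value}).\label{eq:russo}
\end{gather}
The first bound follows from $\E f(Z^0)=0$ and $\E(Z_t^u-Z_t^0)=u$. The next two are the Efron--Stein and bounded differences inequalities \citep{blm}. For \eqref{eq:russo}, differentiate the product measure. The derivative equals $\frac12\sum_t\E[f|_{x_t=1}-f|_{x_t=-1}]$, and every difference is nonnegative.

\subsection{Proof of Proposition~\ref{prop:block}}
By induction, $T_Q$ and $T_Q^\circ$ are tame.

(i) By \eqref{eq:T}, a dyadic cube $Q'\subset Q$ of side $\ell$ has $|T_{Q'}|\le dR\ell^{D-1}$. Cover $S$ by the disjoint cubes $Q_i$ of Lemma~\ref{lem:geom}, with sides $\ell_i$. Clipping is $1$-Lipschitz. Hence changing the array on $\bigcup_iQ_i$ moves $T_Q$ by at most the total change in the $T_{Q_i}$, which is at most $2dR\sum_i\ell_i^{D-1}\le2^{D+3}dR\Per_Q(S)$. Changing the array on $E$ adds at most $2|E|$.

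(ii) Let $0\le u\le d/4$, and let $Q'$ have side $\ell\in[2,b]$. Then $0\le\E T^\circ_{Q'}(Z^u)\le d\ell^D/4\le w_\ell/4$, and also $2\le w_\ell/4$. By \eqref{eq:tame},
\[
\IP\big(|T_{Q'}^\circ(Z^u)|>w_\ell-2\big)\le2\exp\big(-w_\ell^2/(8\ell^D)\big)=2\exp(-d^2b^2\ell^{D-2}/8).
\]
Fix $t\in Q$. By \eqref{eq:b}, with probability at least $1/2$ this event fails for every such $Q'$ containing $t$. In that case a flip at $t$ passes through all levels unclipped. So \eqref{eq:russo} bounds the derivative below by $|Q|/2$, and $\E T_Q(Z^{d/4})\ge d|Q|/8$. The tail bound in \eqref{eq:tame} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $R^*$ be the smallest power of two with $R^*\ge b$ and $d^2(R^*)^D\ge512L$. Then $R^*\le Cr$. If $R^*>N$, then $n\le Cr^D$ and there is nothing to prove. Assume $R^*\le N$.

\medskip\noindent\textbf{Step 1. A pathwise bound at each resolution.}
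Let $E$ be the set of edited sites. By Lemma~\ref{lem:couple}, $\sigma_t\ge Z_t^{d/4}$ on $A\setminus E$, and $\sigma_t=Z_t^{-d/4}$ outside $A\cup E$. Call a dyadic cube $Q$ of side $R\ge b$ \emph{noisy} if
\[
T_Q(Z^{d/4})\le d|Q|/16\quad\text{or}\quad T_Q(Z^{-d/4})\ge-d|Q|/16 .
\]
For fixed $R$ these events are independent across cubes, and each has probability at most $2q_R$. Let $\xi_R$ be the total volume of the noisy cubes.

Suppose $Q$ is not noisy, and let $S$ be the smaller of $Q\cap A$ and $Q\setminus A$, breaking ties arbitrarily. Note that $\Per_Q(S)=\Per_Q(A)$. If $Q$ receives the true label of $Q\setminus S$, it contributes $|S|\le2R\Per_Q(A)$ errors, by Lemma~\ref{lem:geom}. Otherwise, compare $\sigma$ with $Z^{d/4}$ or $Z^{-d/4}$ outside $S\cup E$. Monotonicity and Proposition~\ref{prop:block}(i) give
\[
d|Q|/16\le2^{D+3}dR\Per_Q(A)+2|E\cap Q| .
\]
Summing over the cubes yields
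\begin{equation}\label{eq:path}
e_R:=|\hat A_R\Delta A|\le\beta_R+\xi_R,\qquad \beta_R:=2^{D+7}RP+32m/d .
\end{equation}

\noindent\textbf{Step 2. The noisy volume.}
Put $v_R=4nq_R$. Then $\E\xi_R\le v_R/2$ and $\Var\xi_R\le R^Dv_R/2$. The inequality $(x-a)_+\le x^2/(4a)$, applied with $x=\xi_R-\E\xi_R$ and $a=v_R/2$, gives $\E(\xi_R-v_R)_+\le R^D/4$. Therefore
\[
\Xi:=\sum_{b\le R\le R^*}(\xi_R-v_R)_+\quad\text{satisfies}\quad\E\Xi\le(R^*)^D ,
\]
where sums over $R$ run through powers of two. Moreover $v_{R^*}\le4ne^{-L}\le4Pr$, and $v_{2R}\le v_R/e$ for $R\ge R^*$.

\medskip\noindent\textbf{Step 3. The selected resolution.}
Suppose $\hat R<R^*$. The stopping rule and \eqref{eq:path} give
\[
3v_{\hat R}<e_{\hat R}+e_{2\hat R}\le2\beta_{R^*}+2v_{\hat R}+\Xi .
\]
Thus $v_{\hat R}\le2\beta_{R^*}+\Xi$, and $e_{\hat R}\le3\beta_{R^*}+2\Xi$. If instead $\hat R\ge R^*$, then
\[
e_{\hat R}\le e_{R^*}+3\sum_{R\ge R^*}v_R\le\beta_{R^*}+\Xi+7v_{R^*}.
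\]
Taking expectations proves the theorem.\qed

\subsection{Proofs of Theorem~\ref{thm:rate} and Proposition~\ref{prop:regular}}
The upper bound in Theorem~\ref{thm:rate} follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:V}. For the lower bound it is enough to treat each summand separately. Let $\bar R=\min\{N,(P/2D)^{1/(D-1)}\}$, with $\bar R=N$ for $D=1$. A cube of side at most $\bar R$ fits in $\Lambda$ and has perimeter at most $P$. Also $\bar R\ge1$, $\bar R^D\asymp V$ and $P\bar R\gtrsim V$.

\medskip\noindent\textbf{Step 1. The term $Pr_0$.}
Let $R=\lfloor\min\{\bar R,\max(1,c_1r_0)\}\rfloor$, where $c_1\le1$ is a small constant. Take $M_0=\lfloor N/R\rfloor^D$ disjoint cubes of side $R$. From them form $M=\min\{M_0,\lfloor P/(2DR^{D-1})\rfloor\}$ disjoint groups of $g=\lfloor M_0/M\rfloor$ cubes each. In each group, either nothing is watermarked, or one uniformly chosen cube is watermarked with law $\IP_d$. Human tokens have law $\IP_0$. The total perimeter is at most $P$. The divergence of the second alternative from the first is
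\[
\chi^2=\{(1+d^2)^{R^D}-1\}/g .
\]
We claim that $\chi^2\le1$. This is clear if $R=1$. Otherwise $d^2R^D\le c_1^DL$, and
\[
g\ge\max\{1,\,cn/(PR)\}\ge\max\{1,\,c(e^L-e)/L\}.
\]
So $g\ge e^{L/2}$ once $L$ exceeds a constant $L_0$, and the claim holds if $c_1^D\le\min\{1/2,(\log2)/L_0\}$. The total variation distance is then at most $1/2$. Lemma~\ref{lem:cells} gives
\[
\Risk\ge MR^D/4\gtrsim\min\{n,PR\}\gtrsim\min\{V,Pr_0\}.
\]

\noindent\textbf{Step 2. The term $(P+m)/d$.}
Let $h=\max\{\lfloor P/2D\rfloor,m\}\ge1$. Take one cube $W$ of side $R=\lfloor\min\{\bar R,((h+1)/4d)^{1/D}\}\rfloor\ge1$. Under the first alternative, all of $W$ is watermarked with law $\IP_d$.

For the second, include each site of $W$ in a set $S$ independently with probability $d$. Use the score $1$ on $S$ and fair signs elsewhere. The marginal law is exactly $\IP_d$. Now condition on $|S|\le h$. By Markov's inequality this moves the law by at most $1/4$ in total variation, and it keeps $\E|S|\le R^D/2$. If $h=m$, regard $S$ as the edited set, with $A=\emptyset$. Otherwise take $A=S$, whose perimeter is at most $P$. Lemma~\ref{lem:cells} gives $\Risk\ge R^D/8\gtrsim\min\{V,(P+m)/d\}$.

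\medskip\noindent\textbf{Step 3. The term $\kappa P/d$ for $D=2$.}
By Step 2 we may assume that $d$ is below a small constant. Put $\tau=\sqrt{\lambda/2}\asymp\kappa$, so that $\tau\ge2$. If $\min\{N,P/5\}<2/d$, then $V\le10P/d$ and Step 2 suffices. Otherwise, let $R$ be the largest power of two not exceeding $\min\{N,P/5,\tau/d\}$. Then $1/d\le R\le\lambda/d$.

Take $M=\min\{\lfloor P/5R\rfloor,(N/R)^2\}$ disjoint squares of side $R$. Each is either fully watermarked with law $\IP_d$, or drawn from the prior of Proposition~\ref{prop:camo} with $\gamma=1/2$. In both cases it uses perimeter at most $5R$. Lemma~\ref{lem:cells} gives $\Risk\ge MR^2/4\gtrsim\min\{V,\kappa P/d\}$. This proves Theorem~\ref{thm:rate}.

\medskip\noindent\textbf{Step 4. Constant signals.}
Step 1 used a constant signal, so it proves the lower bound in Proposition~\ref{prop:regular}. For the upper bound, let $R$ be the smallest power of two with $d^2R^D\ge32L$. If $R>N$, the empty set makes $|A|\le NP\lesssim Pr_0$ errors. Otherwise, select each dyadic cube $Q$ of side $R$ with $\sum_{t\in Q}X_t>d|Q|/2$. By Lemma~\ref{lem:geom}, the minority tokens of all cubes, together with all cubes whose minority fraction is at least $1/4$, account for at most $8RP$ errors. By the Azuma--Hoeffding inequality, any other cube misses its majority label with probability at most $e^{-d^2R^D/32}\le e^{-L}$. The risk is at most $8RP+ne^{-L}\lesssim Pr_0$. The empty set gives the bound $V$.\qed

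\subsection{Proof of Theorem~\ref{thm:exact}}
The hypotheses give $P\asymp nd/\sqrt\lambda$, with constants depending on $\rho_1$, and hence $Nd/\sqrt\lambda\to\infty$.

\medskip\noindent\textbf{Step 1. Lower bound.}
Fix $0<\gamma<2$. Fix $0<\alpha_1<2\rho_1\sqrt{\gamma/2}$ and $0\le\alpha_2<2\rho_2$ with $\alpha_1+\alpha_2\le1$; if $\rho_2=0$, take $\alpha_2=0$. Choose a power of two $R\le\lambda/d$ with $\sqrt\lambda/d\ll R\ll N$. Take disjoint squares of side $R$, with $\lfloor\alpha_in/R^2\rfloor$ of them of type $i\in\{1,2\}$. Independently, each square is with probability $1/2$ fully watermarked with law $\IP_d$, and is otherwise a decoy.

A decoy of type 1 is drawn from Proposition~\ref{prop:camo}. A decoy of type 2 is human, with fair signs, and the editor turns each $-1$ into $1$ with probability $d$. Its observed law is exactly $\IP_d$. By Lemma~\ref{lem:cells}, the Bayes risk is at least $(\alpha_1+\alpha_2-o(1))n/2$.

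The fully watermarked squares use perimeter $O(n/R)=o(P)$. By the law of large numbers, with probability $1-o(1)$,
\[
\Per(A)\le(2+o(1))\frac{\alpha_1nd}{\sqrt{\gamma\lambda}}\le P,\qquad
\#\{\text{edits}\}\le(1+o(1))\frac{\alpha_2nd}{4}\le m .
\]
Replace the instance by a null one when $\Per(A)>P$, and stop the editor after $m$ edits. This changes the Bayes risk by $o(n)$. Letting $\gamma\uparrow2$ and optimizing $\alpha_1,\alpha_2$ gives $\liminf\Risk/n\ge\min\{1/2,\rho_1+\rho_2\}$.

\medskip\noindent\textbf{Step 2. Upper bound: reductions.}
Random guessing has risk $n/2$, so it remains to analyse the algorithm of Appendix~\ref{se:algo}. From now on $k,\tau,R$ are as defined there. We have
\[
2^k\asymp\lambda^{1/4},\qquad 2^k\le dR\le2^{k+1},\qquad R=o(N),\qquad kRP=o(n).
\]
The top cells have total area $(1+o(1))n$. The map $\psi_s$ is odd and nondecreasing. It is $1$-Lipschitz for the $\ell^1$ norm, because $|a_+-a'_+|+|(-a)_+-(-a')_+|=|a-a'|$. Hence each $\tilde T_Q$ is tame.

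Given the signs and the grid, the expected loss on a top cell $Q$ is at most
\begin{equation}\label{eq:loss}
\hat p_Q|Q\setminus A|+(1-\hat p_Q)|Q\cap A| .
\end{equation}
One edit changes one $\hat p_Q$ by at most $2/(d|Q|)$. The edits therefore add at most $2m/d=(\rho_2+o(1))n$ to the sum of \eqref{eq:loss}, and we may assume $m=0$. By Lemma~\ref{lem:couple}, $\sigma\ge Z^d$ on $A$ and $\sigma=Z^0$ elsewhere. In particular $\sigma\ge Z^0$. In Steps 3--5 we condition on the grid.

\medskip\noindent\textbf{Step 3. Top cells that are at least half watermarked.}
If $|\sum_{i\in H}y_i|\le\tau s\sqrt{|H|}$ for all $H$, then the empty set attains both minima in $\psi_s(y)$, so $\psi_s(y)=\sum_iy_i$. Call a cell \emph{hot} if $|\sum_{i\in H}y_i|>\tau s\sqrt{|H|}-2$ for some nonempty set $H$ of its children.

The sum over $H$ is a tame function of $s^2|H|$ signs. Under $Z^u$ with $0\le u\le d$, its mean lies between $0$ and $ds^2|H|\le dR\,s\sqrt{|H|}$. Also $\tau-2-dR\ge\sqrt{2\lambda}+2^k$. There are $O(e^\lambda)$ levels. By \eqref{eq:tame}, a given site lies in a hot cell with probability at most
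\[
Ce^{\lambda}\,2^{4^k}\exp\{-(\sqrt{2\lambda}+2^k)^2/2\}\le C\,2^{4^k}\exp(-2^k\sqrt{2\lambda})=o(1).
\]
By \eqref{eq:russo}, $\E\tilde T_Q(Z^d)\ge(1-o(1))d|Q|$ for each top cell. The standard deviation is at most $R=o(d|Q|)$. Moreover,
\[
\tilde T_Q(\sigma)\ge\tilde T_Q(Z^d)-\sum_{t\in Q\setminus A}(Z_t^d-Z_t^0).
\]
It follows that $|Q|\,\E(1-\hat p_Q)\le|Q\setminus A|+o(|Q|)$. If $|Q\setminus A|\le|Q|/2$, then Lemma~\ref{lem:geom} bounds the expectation of \eqref{eq:loss} by $4R\Per_Q(A)+o(|Q|)$. These cells contribute $o(n)$ in total.

\medskip\noindent\textbf{Step 4. Other top cells that meet a large component.}
Split $A$ into nearest-neighbour components, whose perimeters add up to $\Per(A)$. If a component has a $p\times q$ bounding box, put $h=p+q$. Its perimeter is at least $2h$. Call it \emph{large} if $h>R/k$, and \emph{small} otherwise.

Let $Q$ be a top cell with $|Q\cap A|<|Q|/2$ that meets a large component, and let $Q^+$ be the concentric square of side $3R$. The component either stays in $Q^+$ or contains a path from $Q$ that leaves $Q^+$. In both cases it meets at least $R/(2k)$ rows of $Q^+$, or at least that many columns; say rows. If none of these rows lies entirely in $A$, each contains a boundary edge. If one does, then each of the at least $R/2$ columns of $Q^+$ that meet $Q\setminus A$ contains a boundary edge. Thus $\Per_{Q^+}(A)\ge R/(2k)$. An edge lies in at most nine squares $Q^+$. So these cells have total area at most $18kRP=o(n)$.

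\medskip\noindent\textbf{Step 5. The influence of small components.}
Each remaining top cell is less than half watermarked and meets only small components. For any cell $F$, let $\delta_F=\E[\tilde T_F(\sigma)-\tilde T_F(Z^0)]$; the integrand is nonnegative. By \eqref{eq:tame}, $\E|\tilde T_F(Z^0)|$ is at most the side of $F$. Hence, for a remaining top cell $Q$, the expectation of \eqref{eq:loss} is at most
\begin{equation}\label{eq:rest}
2R\Per_Q(A)+R/d+\delta_Q/d .
\end{equation}
Since $R/d\le2^{-k}|Q|$, the first two terms sum to $o(n)$.

For any vectors $y,y^0$ and any $H$,
\begin{equation}\label{eq:infl}
\psi_s(y)-\psi_s(y^0)\le\sum_{i\notin H}|y_i-y_i^0|+\sum_{i\in H}|y_i^0|+\tau s\sqrt{|H|}.
\end{equation}
Indeed, let $y'$ be $y$ with its entries in $H$ set to zero. Adding $H$ to a minimizer for $y'$ shows that $\phi_s(y)\le\phi_s(y')+\tau s\sqrt{|H|}$. Also $\phi_s(-y)\ge\phi_s(-y')$. The Lipschitz bound on $\psi_s(y')-\psi_s(y^0)$ now gives \eqref{eq:infl}.

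For each small component, let $s$ be the largest retained side with $s\le h$, and \emph{mark} all cells of side $s$ that meet its bounding box. Let $H_F$ be the set of marked children of $F$, and let $s_F$ be the side of its children. Apply \eqref{eq:infl} to the children's values under $\sigma$ and $Z^0$. Since $|H_F|\le2^k\sqrt{|H_F|}$, we get
\[
\delta_F\le\sum_{F'\text{ unmarked child of }F}\delta_{F'}+(\tau+2^k)s_F\sqrt{|H_F|}.
\]
Iterate this downward from the remaining top cells. Every site that is reached lies outside $A$, and so has $\delta=0$. Therefore
\begin{equation}\label{eq:cost}
\sum_{Q\text{ remaining}}\delta_Q\le(\tau+2^k)\sum_Fs_F\sqrt{|H_F|}.
\end{equation}

\noindent\textbf{Step 6. Averaging over the grid.}
The square root is subadditive, so we may bound the last sum one component at a time. Fix a small component, and let $s'>h$ be the retained side that follows $s$. Its marked cells form a $\tilde p\times\tilde q$ rectangle. The grid of side $s'$ cuts this into $N_1\times N_2$ pieces, of sizes $p_i\times q_j$. The component contributes at most
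\[
\sum_{i,j}\sqrt{p_iq_j}\le\tfrac12(\tilde pN_2+\tilde qN_1).
\]
Given $j_0$, the two coordinates of the shift are independent, $\E\tilde p=p+s-1$, $\E\tilde q=q+s-1$, and $\E N_1,\E N_2\le1+h/s'$. The conditional expectation of the contribution is thus at most
\[
\frac{h+2(s-1)}2\Big(1+\frac h{s'}\Big)\le\frac h2\Big(1+\frac{4(s-1)}h+\frac h{s'}\Big).
\]
Each power of two in $(1,R)$ is retained with probability $1/k$. Summing geometric series gives $\E(s-1)\le2h/k$ and $\E(h/s')\le2/k+h/R\le3/k$. The values $h/2$ sum to at most $P/4$ over the components. So the right side of \eqref{eq:cost} has expectation at most $(\tau+2^k)(1+11/k)P/4$.

Combining this with \eqref{eq:rest} and Steps 3--4, the risk without edits is at most
\[
o(n)+(1+o(1))\frac{P\sqrt{2\lambda}}{4d}=(\rho_1+o(1))n ,
\]
uniformly over instances. Step 2 completes the proof.\qed

\subsection{Additional propositions}\label{se:add}

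The first result is the core of the lower bounds for images.

\begin{proposition}\label{prop:camo}
Fix $0<\gamma<2$, put $\tau=\sqrt{\gamma\lambda}$, and let $d\to0$. Uniformly over powers of two $R\in[1/d,\lambda/d]$, there is a prior on unedited instances on $[R]^2$, with signs as scores, such that:
\begin{enumerate}
\item[(i)] the watermarked set $S$ always has $\Per(S)\le(4+o(1))dR^2/\tau$ and $|S|=o(R^2)$;
\item[(ii)] the marginal law of the scores is within $o(1)$ of $\IP_d$ in total variation.
\end{enumerate}
If $\gamma<1$, the scores are independent in each instance.
\end{proposition}

\begin{proof}
\textbf{Step 1. The construction.} Let $B$ be the largest power of two not exceeding $d^{-1/4}$, and split $[R]^2$ into $B\times B$ tiles. Let $\ell$ range over the powers of two in $[\sqrt B,B]$. There are $J\asymp e^\lambda$ of them. For a dyadic square $Q$ of side $\ell$, define a density with respect to $\IP_0$ by
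\[
f_Q=\prod_{t\in Q}\Big(1+\frac{\tau x_t}\ell\Big)\ \text{ if }\gamma<1,\qquad
f_Q=\frac{\mathbf 1\{\sum_{t\in Q}x_t\ge\tau\ell\}}{\IP_0(\sum_{t\in Q}x_t\ge\tau\ell)}\ \text{ if }1\le\gamma<2 .
\]
Norms and inner products below are those of $L^2(\IP_0)$. In both cases $f_Q$ is nondecreasing and symmetric in the coordinates of $Q$, and $\theta_\ell:=\langle f_Q,x_t\rangle\ge\tau/\ell$ for $t\in Q$.

In the first case $\|f_Q\|^2\le e^{\tau^2}$. In the second, $\|f_Q\|^2$ is the reciprocal of the denominator. By the Berry--Esseen theorem it equals $e^{(1+o(1))\tau^2/2}$, since the error $O(1/\ell)$ is polynomially small in $d$. Hence $\Gamma:=\max_Q\|f_Q\|^2$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma/J\le e^{-\epsilon\lambda}\quad\text{for some }\epsilon=\epsilon(\gamma)>0\text{ and all small }d .
\end{equation}

Independently in each tile, choose at most one square. A given dyadic square of side $\ell$ is chosen with probability
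\[
a_\ell=\frac d{J\theta_\ell}\le\frac{d\ell}{J\tau}.
\]
These probabilities sum to at most $dB^2\le1$ over a tile. Let $S$ be the union of the chosen squares. Use the density $f_Q$ on each chosen square, and fair signs elsewhere.

\medskip\noindent\textbf{Step 2. The mixture is close to $\IP_d$.}
Write $f_Q=1+\theta_\ell\sum_{t\in Q}x_t+g_Q$. In the orthonormal basis $x_I=\prod_{t\in I}x_t$, the function $g_Q$ involves only sets $I\subset Q$ with $|I|\ge2$, and its coefficients depend only on $|I|$. Each site lies in one square of each side, and $\sum_\ell a_\ell\theta_\ell=d$. The marginal density of a tile is therefore
\[
f=1+d\sum_tx_t+\sum_\ell G_\ell,\qquad G_\ell=a_\ell\sum_{Q\text{ of side }\ell}g_Q .
\]
Squares of equal side are disjoint, so $\|G_\ell\|^2\le(B/\ell)^2a_\ell^2\Gamma\le d^2B^2\Gamma/J^2$.

Let $\ell'<\ell$. Among the subsets of a square of side $\ell$ with any given cardinality at least two, the fraction that lie within one dyadic square of side $\ell'$ is at most $(\ell'/\ell)^2$. Only such subsets occur in $G_{\ell'}$. The symmetry of the coefficients gives
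\[
|\langle G_\ell,G_{\ell'}\rangle|\le\frac{\ell'}\ell\|G_\ell\|\|G_{\ell'}\|,
\qquad\text{so}\qquad \Big\|\sum_\ell G_\ell\Big\|^2\le\frac{3d^2B^2\Gamma}J .
\]
The density of $\IP_d$ on a tile is $f_d=\prod_t(1+dx_t)\ge1-dB^2\ge1/2$. It satisfies
\[
\Big\|f_d-1-d\sum_tx_t\Big\|^2=(1+d^2)^{B^2}-1-d^2B^2\le d^4B^4 .
\]
Thus $\chi^2(f\,\|\,f_d)\le2\|f-f_d\|^2\le4d^2B^2(3\Gamma/J+d^2B^2)$. There are $(R/B)^2$ independent tiles and $dR\le\lambda$. By \eqref{eq:Gamma}, the divergence on $[R]^2$ is at most
\[
\exp\{4\lambda^2(3e^{-\epsilon\lambda}+d^{3/2})\}-1=o(1).
\]

\noindent\textbf{Step 3. Perimeter and area.}
Let $\Pi\ge\Per(S)$ be the sum of the perimeters of the chosen squares, and put $\Pi_0=4dR^2/\tau\ge4/(d\tau)$. Then
\[
\E\Pi=\sum_\ell(R/\ell)^2a_\ell\cdot4\ell\le\Pi_0,\qquad \Var\Pi\le4B\Pi_0 .
\]
By Chebyshev's inequality, $\Pi\le(1+d^{1/4})\Pi_0$ except with probability at most $\tau d^{1/4}=o(1)$. Condition on this event. Then $|S|\le B\Pi/4\le2d^{3/4}R^2$, so (i) holds, and (ii) is preserved.

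\medskip\noindent\textbf{Step 4. Assumption~\ref{ass}.}
Fix the chosen squares. If $\gamma<1$, the signs are independent, with means $\tau/\ell\in[d,1]$ on $S$ and $0$ elsewhere. If $\gamma\ge1$, reveal the signs in raster order. The conditional means vanish outside $S$. They are nonnegative on $S$, because $f_Q$ is nondecreasing. Replace each conditional mean $\mu$ on $S$ by $\max(\mu,d)$. The new process satisfies Assumption~\ref{ass}. By the chain rule, the Kullback--Leibler divergence of the old law from the new one is at most $|S|d^2/(1-d^2)\le4d^{3/4}\lambda^2=o(1)$. By Pinsker's inequality, (ii) is again preserved.
\end{proof}

\begin{lemma}\label{lem:couple}
Grant Assumption~\ref{ass}, and let $g:[-1,1]\to[-1,1]$ be affine. Draw independent signs $\sigma_t$ whose means are $g$ of the observed scores. On an extended space there are i.i.d.\ uniform variables $(U_t)$ such that $\sigma_{\pi_j}=Z_{\pi_j}^{g(\mu_j)}$ whenever $\pi_j$ is not edited.
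\end{lemma}

\begin{proof}
Take i.i.d.\ uniform variables $\eta_j,\eta_j'$, independent of the instance. Use $\eta_j$ to round both the original and the observed score at $\pi_j$. The two signs agree unless that site is edited, so we may work with the original scores.

Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $(\eta_i,\eta_i')_{i\le j}$. Then $p_j:=\IP(\sigma_{\pi_j}=1\mid\mathcal G_{j-1})=(1+g(\mu_j))/2$. Put $U_{\pi_j}=p_j\eta_j'$ if $\sigma_{\pi_j}=1$, and $U_{\pi_j}=p_j+(1-p_j)\eta_j'$ otherwise. This variable is uniform given $\mathcal G_{j-1}$, and the stated identity holds almost surely. For bounded $f_t\ge0$ with $\int_0^1f_t=1$, the product $\prod_{i\le j}f_{\pi_i}(U_{\pi_i})$ is a martingale, because $\pi$ is predictable. Hence $\E\prod_tf_t(U_t)=1$, which shows that the $U_t$ are i.i.d.\ uniform.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $Q$ be a dyadic cube of side $R$, and let $S\subset Q$ satisfy $|S|\le|Q|/2$. Then $|S|\le2R\Per_Q(S)$. Moreover, $S$ is covered by disjoint dyadic cubes $Q_i\subset Q$ whose sides satisfy $\sum_i\ell_i^{D-1}\le2^{D+2}\Per_Q(S)$.
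\end{lemma}

\begin{proof}
Let $S$ have density $\alpha$ in a cube $Q'$ of side $\ell$. Join each ordered pair of sites of $Q'$ by the path that adjusts the coordinates in order. Each edge lies on at most $\ell^{D+1}$ paths, and each path from $S$ to its complement uses a boundary edge. So
\[
\alpha(1-\alpha)\ell^{D-1}\le\Per_{Q'}(S).
\]
Taking $Q'=Q$ gives the first claim. For each $t\in S$, take the smallest dyadic cube containing $t$ in which $S$ has density at most $1/2$. One of its children has density above $1/2$, so its own density exceeds $2^{-D-1}$. The maximal cubes in this family are disjoint and cover $S$. Each satisfies $\ell_i^{D-1}\le2^{D+2}\Per_{Q_i}(S)$, and summing gives the second claim.
\end{proof}

The last lemma is a form of Assouad's argument.

\begin{lemma}\label{lem:cells}
Let $W_1,\dots,W_M\subset\Lambda$ be disjoint. Suppose each $W_j$ carries two priors on instances. Under the first, $|A\cap W_j|=v$. Under the second, $\E|A\cap W_j|\le\delta v$. Suppose the two marginal laws of the observations are within $\delta'$ in total variation. Choose between the priors by independent fair coins, draw the instances independently, and put human tokens with fair signs elsewhere. Then every estimator has Bayes risk at least $Mv(1-\delta-\delta')/2$.
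\end{lemma}

\begin{proof}
Put $\varphi=\min\{1,|\hat A\cap W_j|/v\}$. The loss on $W_j$ is at least $v(1-\varphi)$ under the first prior, and at least $v\varphi-|A\cap W_j|$ under the second. The data outside $W_j$ are independent of everything on $W_j$, so the two expectations of $\varphi$ differ by at most $\delta'$. Average the two bounds and sum over $j$.
\end{proof}

\end{document}
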